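\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\tW}{\widetilde{\mathcal{W}}_1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of convergence of the Best Response flow\\
in non-convex entropic mean-field optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lascu and Majka showed that, under sufficiently strong entropic regularization, the Best Response operator of a non-convex functional of probability measures is an $L^1$-Wasserstein contraction, and that the associated flow converges exponentially to the unique global minimizer. We give a short, self-contained proof. Its main step deduces global optimality of the fixed point directly from contractivity: a crude lower bound on the objective improves itself under one damped Best Response step. No compactness, lower semicontinuity or external optimality condition is needed. The proof gives a smaller contraction constant, allows any reference measure with finite first moment, and also covers min-max problems.
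\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Pone$ be the set of probability measures on $\R^d$ with finite first moment, with the $L^1$-Wasserstein distance $\W$. Given a possibly non-convex $F:\Pone\to\R$, a reference measure $\xi\in\Pone$ and $\sigma>0$, we are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{\nu\in\Pone}F^\sigma(\nu),\qquad F^\sigma(\nu):=F(\nu)+\sigma\KL(\nu|\xi).
\end{equation}
Convex instances describe the training of wide two-layer neural networks \cite{HRSS,NWS,Chizat}, while non-convex ones arise in policy optimization with softmax policies \cite{LM}. Chen, Ren and Wang \cite{CRW} proposed to solve \eqref{eq:problem} by the Best Response flow, or entropic fictitious play,
\begin{equation}\label{eq:flow}
\dd\nu_t=\alpha\big(\Psi_\sigma[\nu_t]-\nu_t\big)\dd t,
\end{equation}
with a learning rate $\alpha>0$ and the following operator.

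\begin{definition}[Best Response operator]
Write $f_\nu=\frac{\delta F}{\delta\nu}(\nu,\cdot)$ for the flat derivative of $F$. Then $\Psi_\sigma[\nu]$ is the probability measure proportional to $e^{-f_\nu/\sigma}\xi$.
\end{definition}

The subject of this paper is the main theorem of Lascu and Majka \cite[Theorem 2.3, Corollary 2.4, Theorem 2.6]{LM}. They assume that $f_\nu(x)$ is bounded by $C_F$ and is $L_F$-Lipschitz in $(\nu,x)$, and that $\xi=e^{-U}\dd x$ with $U$ bounded below and growing at least linearly. With $m_\xi:=\int|x|\,\xi(\dd x)$, they show that $\Psi_\sigma$ is $\W$-Lipschitz with constant
\begin{equation}\label{eq:LMconstant}
\Lambda:=\frac{L_Fm_\xi}{\sigma}\,e^{2C_F/\sigma}\big(1+e^{2C_F/\sigma}\big).
\end{equation}
Under the condition
\begin{equation}\label{eq:LMcondition}
\sigma>2C_F+e(e+1)L_Fm_\xi
\end{equation}
one has $\Lambda\le e(e+1)L_Fm_\xi/\sigma<1$. Their theorem then states that \eqref{eq:problem} has a unique global minimizer $\nu_\sigma^*$, and that $\W(\nu_t,\nu^*_\sigma)\le e^{-\alpha(1-\Lambda)t}\W(\nu_0,\nu^*_\sigma)$ for absolutely continuous $\nu_0\in\Pone$.

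\subsection{Non-convex-non-concave min-max problems}

Lascu and Majka also treat the zero-sum game
\begin{equation}\label{eq:game}
\min_{\nu\in\Pone}\max_{\mu\in\Pone}\ \big\{F(\nu,\mu)+\sigma_\nu\KL(\nu|\xi)-\sigma_\mu\KL(\mu|\rho)\big\},
\end{equation}
where $\xi,\rho\in\Pone$ and $\sigma_\nu,\sigma_\mu>0$. Its convex-concave case had been studied in \cite{LMS}. A mixed Nash equilibrium (MNE) is a pair of measures with finite relative entropies, each globally optimal against the other. With learning rates $\alpha_\nu,\alpha_\mu>0$, the flow becomes
\begin{equation}\label{eq:gameflow}
\dd\nu_t=\alpha_\nu\big(\Psi[\nu_t,\mu_t]-\nu_t\big)\dd t,\qquad
\dd\mu_t=\alpha_\mu\big(\Phi[\nu_t,\mu_t]-\mu_t\big)\dd t,
\end{equation}
where $\Psi[\nu,\mu]\propto\exp\big(-\frac1{\sigma_\nu}\frac{\delta F}{\delta\nu}(\nu,\mu,\cdot)\big)\xi$ and $\Phi[\nu,\mu]\propto\exp\big(\frac1{\sigma_\mu}\frac{\delta F}{\delta\mu}(\nu,\mu,\cdot)\big)\rho$.

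\subsection{Our contribution}

\begin{itemize}
\item We prove the theorem above, including well-posedness of \eqref{eq:flow}, from Banach's fixed point theorem and basic properties of $\W$ and $\KL$. The principal simplification is the proof of Theorem \ref{thm:min}, where one inequality gives the existence of the minimizer, its uniqueness and its identification with the fixed point. As a by-product, the factor $e(e+1)$ in \eqref{eq:LMcondition} drops to $2$, and we need neither regularity of $f_\nu$ in $x$ nor densities for $\xi$ and $\nu_0$.
\item Since we show that a fixed point \emph{is} optimal, the argument applies to each player in \eqref{eq:game} separately. This gives existence and uniqueness of the MNE, together with the convergence theorem for \eqref{eq:gameflow} (Theorem \ref{thm:game}).
\end{itemize}

\section{Assumptions and main results for single-agent optimization}\label{sec:main}

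We state the results and then compare the argument with earlier ones. The proofs are in Appendix \ref{app:main}.

\subsection{Notation and main results}

We write $\|\cdot\|_\infty$ for the supremum norm. We use two facts from optimal transport \cite[Theorems 6.18 and 5.10]{Villani}: the space $(\Pone,\W)$ is complete, and
\begin{equation}\label{eq:KR}
\W(\nu,\nu')=\sup\Big\{\int\phi\,\dd(\nu-\nu'):\ \phi\text{ is $1$-Lipschitz},\ \phi(0)=0\Big\}.
\end{equation}
By \eqref{eq:KR}, $\W$ is jointly convex under mixtures. We also use that $\KL(\nu|\mu)$ is convex in $\nu$, non-negative, and zero exactly when $\nu=\mu$.

\begin{assumption}[Bounded and Lipschitz flat derivative]\label{ass:F}
There are measurable functions $f_\nu:\R^d\to\R$ and constants $C_F,L_F>0$ such that, for all $\nu,\mu\in\Pone$,
\begin{equation}\label{eq:derivative}
\lim_{\eps\searrow0}\frac{F(\nu+\eps(\mu-\nu))-F(\nu)}{\eps}=\int f_\nu\,\dd(\mu-\nu),
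\end{equation}
and $\|f_\nu\|_\infty\le C_F$, $\|f_\nu-f_\mu\|_\infty\le L_F\W(\nu,\mu)$.
\end{assumption}

\begin{theorem}[$L^1$-Wasserstein contraction]\label{thm:contraction}
Under Assumption \ref{ass:F}, for every $\sigma>0$ the operator $\Psi_\sigma$ maps $\Pone$ into itself, and for all $\nu,\nu'\in\Pone$,
\[
\W(\Psi_\sigma[\nu],\Psi_\sigma[\nu'])\le q\,\W(\nu,\nu'),\qquad q:=\frac{2L_Fm_\xi}{\sigma}\,e^{2C_F/\sigma}.
\]
Moreover, $q<1$ whenever $\sigma>2C_F+2L_Fm_\xi$.
\end{theorem}

\begin{theorem}[Existence and uniqueness of the minimizer]\label{thm:min}
Under Assumption \ref{ass:F}, if $q<1$, then $\Psi_\sigma$ has exactly one fixed point $\nu^*_\sigma$, and $F^\sigma(\nu)>F^\sigma(\nu_\sigma^*)$ for every other $\nu\in\Pone$.
\end{theorem}

A solution of \eqref{eq:flow} is a continuous path in $\Pone$ that satisfies the equation against bounded continuous test functions. Using the integrating factor $e^{\alpha t}$, this is equivalent to
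\begin{equation}\label{eq:duhamel}
\nu_t=e^{-\alpha t}\nu_0+\int_0^t\alpha e^{-\alpha(t-s)}\Psi_\sigma[\nu_s]\,\dd s,\qquad t\ge0.
\end{equation}

\begin{theorem}[Well-posedness and stability of the flow]\label{thm:stability}
Under Assumption \ref{ass:F}, if $q<1$, then \eqref{eq:flow} has a unique solution $(\nu_t)_{t\ge0}$ from every $\nu_0\in\Pone$. If $(\nu_t')_{t\ge0}$ is any solution with parameter $\sigma'>0$ in place of $\sigma$, then
\begin{equation}\label{eq:stability}
\W(\nu_t,\nu_t')\le e^{-\alpha(1-q)t}\,\W(\nu_0,\nu_0')+\frac{b}{1-q}\big(1-e^{-\alpha(1-q)t}\big),
\end{equation}
where $b:=2C_Fm_\xi\,e^{2C_F/\min\{\sigma,\sigma'\}}\,|1/\sigma-1/\sigma'|$. Any minimizer of $F^{\sigma'}$ lies within $\W$-distance $b/(1-q)$ of $\nu^*_\sigma$.
\end{theorem}

Taking $\sigma'=\sigma$ and the constant solution $\nu_t'=\nu_\sigma^*$ gives the main theorem.

\begin{theorem}[Convergence of the flow]\label{thm:convergence}
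Under Assumption \ref{ass:F}, if $q<1$, then the solution of \eqref{eq:flow} from any $\nu_0\in\Pone$ converges to the unique global minimizer of \eqref{eq:problem}, with
\[
\W(\nu_t,\nu_\sigma^*)\le e^{-\alpha(1-q)t}\,\W(\nu_0,\nu_\sigma^*),\qquad t\ge0.
\]
\end{theorem}

The hypotheses of \cite{LM} imply Assumption \ref{ass:F}, and $q=2\Lambda/(1+e^{2C_F/\sigma})\le\Lambda$. Hence Theorems \ref{thm:contraction}, \ref{thm:min} and \ref{thm:convergence} contain the whole statement recalled in Section \ref{sec:intro}, with its constants.

\begin{remark}
Theorem \ref{thm:stability} corresponds to \cite[Theorem 2.5]{LM}. The coefficient of $|\sigma-\sigma'|$ printed there has $C_F\min\{\sigma,\sigma'\}$ in an exponent where its derivation gives $C_F/\min\{\sigma,\sigma'\}$. With that correction our bound implies theirs, because $1+e^{2C_F/\sigma}\ge2e^{C_F/\sigma}$. This coefficient plays no role in the main theorem.
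\end{remark}

\subsection{Comparison to earlier proofs}

The only earlier proof known to us is the one in \cite{LM}, which builds on \cite{CRW,HRSS}. It has three parts.

\emph{Optimality.} In \cite{LM}, the first-order condition of \cite[Proposition 2.5]{HRSS} is invoked to show that a minimizer must be the fixed point. That route also needs a minimizer to exist. Existence is a separate result (cf.\ \cite[Proposition 1]{CRW}), normally obtained from compactness of entropy sublevel sets and lower semicontinuity. For games, it needs the existence of an MNE without convexity-concavity. We use none of these results. Instead, we consider the least $\kappa\ge0$ for which $F^\sigma\ge F^\sigma(\nu^*_\sigma)-\kappa\W(\cdot,\nu^*_\sigma)$. A Best Response step of size $\eps$ reduces the distance to $\nu_\sigma^*$ at order $\eps$, but can raise $F^\sigma$ only at order $\eps^2$. This forces $\kappa=0$.

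We have not seen this argument elsewhere, although its ingredients are familiar. Expressing the linearized objective through $\KL(\cdot|\Psi_\sigma[\nu])$ is the method of \cite{NWS,Chizat}. The one-step bound \eqref{eq:descent} is an estimate of Frank--Wolfe type. Such estimates are used for convex problems in \cite{NOWTS}, and for convergence to stationary points of non-convex problems in \cite{CG}. That $F^\sigma$ decreases along the flow is shown in \cite[Theorem 9]{CRW} by differentiating the entropy, which we avoid. The principle that contracting descent dynamics find a global minimum appears, in finite dimensions, in \cite{WS}.

\emph{Contraction.} Following \cite{CRW}, the proof in \cite{LM} estimates the differences of the unnormalized densities and of the normalizing constants separately, and then recombines them. We bound the ratio of the two densities, as in the analysis of the exponential mechanism by McSherry and Talwar \cite{MT}. Related stability bounds for Gibbs measures are given in \cite{Sprungk}.

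\emph{The flow.} In \cite{LM}, the solution is built by Picard iteration on finite intervals, extended to $[0,\infty)$, shown to have a density, and then estimated by Gronwall's lemma. When $q<1$, the right-hand side of \eqref{eq:duhamel} is already a contraction on the whole half-line, so one application of Banach's theorem yields both the solution and its rate. This is a classical device in stability theory; see \cite{Burton}.

Finally, the theorem cannot be reduced to the convex case, since $F^\sigma$ may be non-convex even under \eqref{eq:LMcondition} (Remark \ref{rmk:nonconvex}).

\section{Assumptions and main results for min-max problems}\label{sec:game}

On $\Pone\times\Pone$ we use the distance $\tW((\nu,\mu),(\nu',\mu')):=\W(\nu,\nu')+\W(\mu,\mu')$.

\begin{assumption}[Bounded and Lipschitz flat derivatives]\label{ass:game}
The derivatives $\frac{\delta F}{\delta\nu}(\nu,\mu,\cdot)$ and $\frac{\delta F}{\delta\mu}(\nu,\mu,\cdot)$ exist in the sense of \eqref{eq:derivative}. In the norm $\|\cdot\|_\infty$, they are bounded by $C_F$ and $\bar C_F$, and are $\tW$-Lipschitz in $(\nu,\mu)$ with constants $L_F$ and $\bar L_F$, respectively.
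\end{assumption}

\begin{theorem}[Contraction, equilibrium and convergence]\label{thm:game}
Under Assumption \ref{ass:game}, set
\[
q_\nu:=\frac{2L_Fm_\xi}{\sigma_\nu}e^{2C_F/\sigma_\nu},\qquad
q_\mu:=\frac{2\bar L_Fm_\rho}{\sigma_\mu}e^{2\bar C_F/\sigma_\mu},\qquad
\beta:=\min\{\alpha_\nu,\alpha_\mu\}-\alpha_\nu q_\nu-\alpha_\mu q_\mu.
\]
Then $(\Psi,\Phi)$ is $(q_\nu+q_\mu)$-Lipschitz for $\tW$. If $q_\nu+q_\mu<1$, then \eqref{eq:game} has a unique MNE $(\nu^*,\mu^*)$, the flow \eqref{eq:gameflow} has a unique solution from every $(\nu_0,\mu_0)\in\Pone\times\Pone$, and
\begin{equation}\label{eq:gamerate}
\tW\big((\nu_t,\mu_t),(\nu^*,\mu^*)\big)\le e^{-\beta t}\,\tW\big((\nu_0,\mu_0),(\nu^*,\mu^*)\big),\qquad t\ge0.
\end{equation}
\end{theorem}

The constants $q_\nu,q_\mu$ are at most their counterparts of the form \eqref{eq:LMconstant}, and $\beta>0$ implies $q_\nu+q_\mu<1$. Theorem \ref{thm:game} therefore contains \cite[Theorem B.2, Corollary B.3, Theorem 3.3]{LM}. It is proved in Appendix \ref{app:game}.

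\begin{thebibliography}{99}
\small
\bibitem{Burton} T.~A. Burton. \emph{Stability by Fixed Point Theory for Functional Differential Equations}. Dover, 2006.
\bibitem{CRW} F.~Chen, Z.~Ren, and S.~Wang. Entropic fictitious play for mean field optimization problem. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2202.05841.
\bibitem{Chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{HRSS} K.~Hu, Z.~Ren, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.
\bibitem{LM} R.-A. Lascu and M.~B. Majka. Non-convex entropic mean-field optimization via Best Response flow. In \emph{NeurIPS}, 2025. arXiv:2505.22760. Numbering refers to the conference version.
\bibitem{LMS} R.-A. Lascu, M.~B. Majka, and \L.~Szpruch. Entropic mean-field min-max problems via Best Response flow. arXiv:2306.03033.
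\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{NOWTS} A.~Nitanda, K.~Oko, D.~Wu, N.~Takenouchi, and T.~Suzuki. Primal and dual analysis of entropic fictitious play for finite-sum problems. In \emph{ICML}, 2023. arXiv:2303.02957.
\bibitem{NWS} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. In \emph{AISTATS}, 2022.
\bibitem{CG} Regularized mean-field optimization problems: A conditional gradient approach in the flat geometry. Preprint, arXiv:2612.24108, 2026.
\bibitem{Sprungk} B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36, 2020. arXiv:1906.07120.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{WS} P.~M. Wensing and J.-J.~E. Slotine. Beyond convexity -- contraction and global convergence of gradient descent. \emph{PLoS ONE}, 15, 2020. arXiv:1806.06655.
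\end{thebibliography}

\appendix

\section{Proofs of the main results in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
Let $g,h$ be measurable functions with $|g|,|h|\le c$. Put $\delta:=\|g-h\|_\infty$ and $p_g:=e^{-g}/\int e^{-g}\,\dd\xi$. Then $p_g\le e^{2c}$, so $p_g\xi\in\Pone$. Also
\[
p_h\ge e^{-2\delta}p_g\ge(1-2\delta)p_g.
\]
Thus $p_g-p_h\le2\delta e^{2c}$, and by symmetry $|p_g-p_h|\le2\delta e^{2c}$. The test functions in \eqref{eq:KR} satisfy $|\phi(x)|\le|x|$, so
\begin{equation}\label{eq:gibbs}
\W(p_g\xi,p_h\xi)\le2e^{2c}m_\xi\|g-h\|_\infty.
\end{equation}
Now take $g=f_\nu/\sigma$, $h=f_{\nu'}/\sigma$ and $c=C_F/\sigma$. The last claim follows from $\sigma e^{-2C_F/\sigma}\ge\sigma-2C_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
The set $\mathcal D:=\{\nu\in\Pone:\KL(\nu|\xi)<\infty\}$ is convex and contains the range of $\Psi_\sigma$. Outside it $F^\sigma=+\infty$, so we work in $\mathcal D$.

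\emph{Step 1: Expansion along a segment.} For $\nu,\mu\in\mathcal D$ and $\eps\in[0,1]$, put $\nu^\eps:=(1-\eps)\nu+\eps\mu$. Applying \eqref{eq:derivative} at $\nu^\eps$, towards $\mu$ and towards $\nu$, shows that $\eps\mapsto F(\nu^\eps)$ has derivative $\int f_{\nu^\eps}\,\dd(\mu-\nu)$. This derivative is $2L_F\W(\mu,\nu)$-Lipschitz in $\eps$, since $|\mu-\nu|(\R^d)\le2$. Hence
\[
F(\nu^\eps)-F(\nu)=\int f_\nu\,\dd(\nu^\eps-\nu)+R,\qquad |R|\le L_F\eps^2\W(\mu,\nu).
\]
By the definition of $\Psi_\sigma$, the quantities $\int f_\nu\,\dd\eta+\sigma\KL(\eta|\xi)$ and $\sigma\KL(\eta|\Psi_\sigma[\nu])$ differ by a constant independent of $\eta\in\mathcal D$. Therefore
\begin{equation}\label{eq:expansion}
F^\sigma(\nu^\eps)-F^\sigma(\nu)=\sigma\KL(\nu^\eps|\Psi_\sigma[\nu])-\sigma\KL(\nu|\Psi_\sigma[\nu])+R.
\end{equation}
For the choice $\mu=\Psi_\sigma[\nu]$, convexity of $\KL$ gives
\begin{equation}\label{eq:descent}
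F^\sigma(\nu)\ge F^\sigma(\nu^\eps)+\eps\sigma\KL(\nu|\Psi_\sigma[\nu])-L_F\eps^2\W(\Psi_\sigma[\nu],\nu).
\end{equation}

\emph{Step 2: A lower bound that improves itself.} By Banach's theorem, $\Psi_\sigma$ has a unique fixed point $\nu_\sigma^*$. Write $w(\nu):=\W(\nu,\nu^*_\sigma)$. Formula \eqref{eq:expansion}, with base point $\nu^*_\sigma$ and $\eps=1$, shows that
\begin{equation}\label{eq:kappa}
F^\sigma(\nu)\ge F^\sigma(\nu_\sigma^*)-\kappa\,w(\nu)\qquad\text{for all }\nu\in\mathcal D
\end{equation}
holds with $\kappa=L_F$. From now on, let $\kappa$ be the least non-negative constant for which it holds.

Take $\nu\in\mathcal D$ and $\mu=\Psi_\sigma[\nu]$. Since $w(\mu)\le q\,w(\nu)$, we have
\[
\W(\mu,\nu)\le2w(\nu),\qquad w(\nu^\eps)\le\big(1-\eps(1-q)\big)w(\nu).
\]
Bounding $F^\sigma(\nu^\eps)$ in \eqref{eq:descent} by means of \eqref{eq:kappa}, we obtain, for all $\nu\in\mathcal D$ and $\eps\in[0,1]$,
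\begin{equation}\label{eq:key}
F^\sigma(\nu)-F^\sigma(\nu_\sigma^*)\ge\eps\sigma\KL(\nu|\Psi_\sigma[\nu])-\big[\kappa-\eps(1-q)\kappa+2L_F\eps^2\big]\,w(\nu).
\end{equation}
The bracket does not depend on $\nu$. If $\kappa>0$, it lies in $(0,\kappa)$ for small $\eps>0$, which contradicts the minimality of $\kappa$. So $\kappa=0$. If $\nu\ne\nu_\sigma^*$, then $\KL(\nu|\Psi_\sigma[\nu])>0$, and the right-hand side of \eqref{eq:key} is positive for small $\eps>0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:stability} and \ref{thm:convergence}]
\emph{Step 1: Existence and uniqueness.} Let $X$ be the space of bounded continuous paths $[0,\infty)\to\Pone$, which is complete for the distance $\sup_t\W(\eta_t,\eta_t')$. For any continuous path $\eta$, define
\[
(T\eta)_t:=e^{-\alpha t}\nu_0+\int_0^t\alpha e^{-\alpha(t-s)}\Psi_\sigma[\eta_s]\,\dd s.
\]
This is a mixture of measures with first moments at most $M:=\max\{m_{\nu_0},e^{2C_F/\sigma}m_\xi\}$. For $\phi$ as in \eqref{eq:KR}, the derivative of $t\mapsto\int\phi\,\dd(T\eta)_t$ is $\alpha\int\phi\,\dd(\Psi_\sigma[\eta_t]-(T\eta)_t)$, which is bounded by $2\alpha M$. Hence $T\eta\in X$. In particular, for any value of $\sigma$, the solutions from $\nu_0$ are exactly the fixed points of $T$ in $X$. By convexity of $\W$ and Theorem \ref{thm:contraction}, $T$ is a $q$-contraction of $X$. It therefore has a unique fixed point, which lies in every non-empty closed set that $T$ maps into itself.

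\emph{Step 2: The rate.} By Theorem \ref{thm:contraction} and \eqref{eq:gibbs},
\begin{equation}\label{eq:twosigma}
\W(\Psi_\sigma[\mu],\Psi_{\sigma'}[\mu'])\le q\,\W(\mu,\mu')+b\qquad\text{for all }\mu,\mu'\in\Pone.
\end{equation}
Let $r(t)$ be the right-hand side of \eqref{eq:stability}, so that $r'+\alpha r=\alpha(qr+b)$. The set of $\eta\in X$ with $\W(\eta_t,\nu_t')\le r(t)$ for all $t$ is closed and contains $(\nu'_t)_{t\ge0}$. For $\eta$ in this set, \eqref{eq:duhamel} for $\nu'$ and \eqref{eq:twosigma} give
\[
\W\big((T\eta)_t,\nu_t'\big)\le e^{-\alpha t}r(0)+\int_0^t\alpha e^{-\alpha(t-s)}\big(qr(s)+b\big)\dd s=r(t).
\]
So the set contains the fixed point of $T$. This proves \eqref{eq:stability}, and with it Theorem \ref{thm:convergence}.

Finally, \eqref{eq:descent} holds for every value of the regularization parameter. Taking $\eps$ small in it shows that a minimizer of $F^{\sigma'}$ is a fixed point of $\Psi_{\sigma'}$. By \eqref{eq:twosigma}, its distance $D$ to $\nu^*_\sigma$ satisfies $D\le qD+b$.
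\end{proof}

\begin{remark}\label{rmk:nonconvex}
The following example is not used in the proofs; it complements \cite[Remark A.1]{LM}. Fix any $\sigma>0$ and any $\xi\in\Pone$ with a positive density. For $N\ge1+4\pi$, let
\[
u(x):=\min\{|x|,N\},\qquad s(\nu):=\int u\,\dd\nu,\qquad F(\nu):=N^{-1}\cos s(\nu).
\]
Then $f_\nu=-N^{-1}(u-s(\nu))\sin s(\nu)$ satisfies the hypotheses of \cite{LM} with $C_F=1$ and $L_F=2$, for every $N$. Let $\mu_0$ and $\mu_1$ be $\xi$ conditioned on $\{|x|\le1\}$ and on $\{|x|\ge N\}$, and let $\mu_t:=(1-t)\mu_0+t\mu_1$. The affine function $s(\mu_t)$ has slope at least $N-1\ge4\pi$, so $\cos s(\mu_t)=1$ for some $t\in[\frac14,\frac34]$. At that point
\[
\frac{\dd^2}{\dd t^2}F^\sigma(\mu_t)\le-\frac{(N-1)^2}{N}+\frac{\sigma}{t(1-t)}\le-\frac{(N-1)^2}{N}+\frac{16\sigma}3,
\]
which is negative for large $N$. Thus \eqref{eq:LMcondition} does not make $F^\sigma$ convex.
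\end{remark}

\section{Proofs of the main results in Section \ref{sec:game}}\label{app:game}

\begin{proof}[Proof of Theorem \ref{thm:game}]
\emph{Step 1: The equilibrium.} By \eqref{eq:gibbs}, the maps $\Psi$ and $\Phi$ are Lipschitz from $\tW$ to $\W$, with constants $q_\nu$ and $q_\mu$. If $q_\nu+q_\mu<1$, the pair $(\Psi,\Phi)$ thus has a unique fixed point $(\nu^*,\mu^*)$. Apply Theorem \ref{thm:min} to $F(\cdot,\mu)$ and to $-F(\nu,\cdot)$. It shows that $\nu$ is optimal against $\mu$ if and only if $\nu=\Psi[\nu,\mu]$, and that $\mu$ is optimal against $\nu$ if and only if $\mu=\Phi[\nu,\mu]$. Hence $(\nu^*,\mu^*)$ is an MNE, and it is the only one.

\emph{Step 2: The flow.} Define $T$ on pairs of paths as in the proof of Theorem \ref{thm:stability}, using $(\nu_0,\alpha_\nu,\Psi)$ in the first component and $(\mu_0,\alpha_\mu,\Phi)$ in the second. As before, the solutions are the fixed points of $T$ in $X\times X$. For the sum of the two uniform distances, $T$ is a $(q_\nu+q_\mu)$-contraction, so there is exactly one solution.

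Put $a:=\min\{\alpha_\nu,\alpha_\mu\}$, $k:=\alpha_\nu q_\nu+\alpha_\mu q_\mu$ and $w_0:=\tW((\nu_0,\mu_0),(\nu^*,\mu^*))$. Consider the pairs of paths in $X\times X$ whose distance to $(\nu^*,\mu^*)$ at each time $t$ is at most $e^{-\beta t}w_0$. They form a closed set containing the constant pair $(\nu^*,\mu^*)$. The image under $T$ of such a pair is, at time $t$, at distance at most
\[
e^{-at}w_0+\int_0^te^{-a(t-s)}\,k\,e^{-(a-k)s}w_0\,\dd s=e^{-\beta t}w_0
\]
from $(\nu^*,\mu^*)$. The set is therefore invariant and contains the solution, which proves \eqref{eq:gamerate}.
\end{proof}

\end{document}
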